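# Spontaneous Sequential Firing in Large Oscillator Networks with Conserved Input Weight: Thresholds in the Learning Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations suggest that spike-timing-dependent plasticity and synaptic competition can turn an unstructured network into a generator of firing sequences. We prove this for the weight-conserving phase model of Picallo and Riecke, with exponential plasticity windows of fixed width that extend over the whole cycle. The interaction function has to satisfy an explicit stability condition, which holds whenever it is attractive near zero phase difference and the potentiation window is narrow enough. The $N$ oscillators start from random phases and weights, and their total coupling exceeds an explicit multiple of $N^2$ times the spread of their frequencies. Suppose the learning time $T$ lies, with a margin, between the explicit bounds $T_c$ and $(\ln N)/2A$. Then, with probability tending to one as $N\to\infty$, the network wires itself into a directed ring, changes its firing order only finitely often, and converges to a stable phase-locked splay state. Below $T_c$ all nearly equally spaced splay states are unstable. For Kuramoto coupling the upper bound is the sharp threshold for the appearance of macroscopic coherence, and above a large multiple of $\ln N$ the network ends up near-synchronized with probability close to one.

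## I. Introduction

Networks of oscillators can order in time in two opposite ways. They can synchronize, as attractive all-to-all coupling typically makes them do [1], or they can fire one after the other in a reproducible sequence. Sequential firing is seen, for instance, in the premotor neurons of singing birds [2]. It is easily produced by a network that is wired as a directed ring. How a network that starts without such wiring acquires it is much less clear.

Spike-timing-dependent plasticity (STDP) is a natural candidate, since it strengthens the connections from neurons that fire earlier to neurons that fire later. In oscillator networks it tends, by itself, to produce feedforward structures led by the fastest oscillator [3,4]. The outcome changes when the synapses onto a neuron compete for a fixed total weight, for which there is experimental evidence [5]. Models that combine STDP with competition have been found to develop chains and loops [6–8]. Picallo and Riecke [9] reduced this mechanism to a phase model. In simulations from random phases they found near-synchronized states and many splay states with different firing sequences, and they constructed the simplest splay states perturbatively. They left open what decides which of these states is reached.

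Existing theory does not answer this question. Splay states of adaptive networks have been constructed and their local stability has been analyzed [10,11]. Convergence theorems are available for in-phase and antipodal states [12–14], and continuum limits describe large networks over finite times [15]. For Hebbian coupling, Niyogi and English [16] observed that the outcome depends on a competition between the rates of learning and of synchronization. We know of no earlier proof that STDP with competition takes a large recurrent network from random initial conditions to a permanent firing sequence without any training input.

Here we give such a proof. We consider large networks, plasticity windows of fixed width that are not cut off at half a period, and interaction functions that satisfy the stability condition (R) below. The decisive parameter is the learning time $T$, measured in units of the coupling time.

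* For $T<T_c$ all nearly equally spaced splay states are unstable (Theorem 1).
* For $T$ between $T_c$ and $(\ln N)/2A$, with a margin at both ends, and for sufficiently strong coupling, a random network converges to a stable splay state with probability tending to one (Theorems 2 and 3).
* For strong Kuramoto coupling, macroscopic coherence appears just above $(\ln N)/2A$. Above a large multiple of $\ln N$ the network stays near-synchronized. Both statements hold with probability close to one (Theorem 4).

The constants $T_c$ and $A$ are explicit. Thus plasticity of any fixed speed below $1/T_c$, however slow, prevents synchronization in a large enough network and produces a sequence instead.

The main difficulty is that the oscillators overtake each other, and each time they do the plasticity rule jumps. We show that this jump is also what creates the sequence. Together with weight conservation it acts on the phases like a one-dimensional Coulomb repulsion, which arranges them in a lattice. As in Dawson's sheet model of a plasma [17], we label the oscillators by their current order, so that overtaking becomes an elastic collision. We then construct a Lyapunov norm that no such collision increases.

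Section II describes the model. Sections III, IV and V treat fast, intermediate and slow plasticity. Section VI discusses the results and their limits. Two appendices deal with the definition of solutions and with the random initial conditions.

## II. The Model

The phases of the $N$ oscillators obey

$$\dot\theta_i=\omega_i+\frac1N\sum_{j\ne i}K_{ij}H(u_{ij}),\qquad u_{ij}=\theta_j-\theta_i \bmod 2\pi\in[0,2\pi). \tag{1}$$

The interaction function $H$ is smooth and $2\pi$-periodic, has finitely many zeros per period, and satisfies $H(0)=0$. The last condition is a normalization, because weight conservation allows a constant in $H$ to be absorbed in the frequencies. Kuramoto coupling is $H=\sin$. The weights satisfy $\sum_{j\ne i}K_{ij}=\hat K$ and evolve according to

$$\tau\dot K_{ij}=f_{ij}-\frac{K_{ij}}{\hat K}\sum_{l\ne i}f_{il},\qquad f_{ij}=(\alpha-K_{ij})e^{-u_{ij}/\sigma}-K_{ij}e^{-(2\pi-u_{ij})/\tau_d}. \tag{2}$$

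Here $\sigma$ and $\tau_d$ are the widths of the potentiation and depression windows, and we assume $\alpha\ge\hat K$.

This is the model that Ref. [9] uses for many oscillators ($\psi=0$, $\tau_p=\sigma$), with one change. There both exponentials are cut off at $u=\pi$. We keep them over the whole cycle, as one obtains by averaging STDP over periodic spike trains [18]. The windows differ from those of [9] by at most $e^{-\pi/\sigma}$ and $e^{-\pi/\tau_d}$.

For a function on $[0,2\pi]$ write $\langle\Phi\rangle=\frac1{2\pi}\int_0^{2\pi}\Phi\,du$. Its derivatives are always taken within this interval. Set

$$w_0=\langle e^{-u/\sigma}\rangle,\qquad W(u)=\frac{e^{-u/\sigma}}{w_0},\qquad \kappa=\frac{\hat K}N,\qquad T=\frac1c=\frac{\kappa^2\tau}{\alpha w_0}. \tag{3}$$

We call $T$ the *learning time*. We measure time in units of $1/\kappa$ and pass to the frame that rotates with the mean frequency $\bar\omega$. With $x_{ij}=K_{ij}/\hat K$ and $\nu_i=(\omega_i-\bar\omega)/\kappa$ the model becomes

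$$\dot\theta_i=v_i:=\nu_i+\sum_{j\ne i}x_{ij}H(u_{ij}), \tag{4}$$

$$\dot x_{ij}=c\Big[\frac{W(u_{ij})}N-Z_ix_{ij}-\frac\mu Nx_{ij}\big(Q(u_{ij})-\bar Q_i\big)\Big]. \tag{5}$$

Here $Z_i=\frac1N\sum_{l\ne i}W(u_{il})$, $Q(u)=e^{-u/\sigma}+e^{-(2\pi-u)/\tau_d}$, $\bar Q_i=\sum_{l\ne i}x_{il}Q(u_{il})$, and $\mu=\hat K/(\alpha w_0)\le1/w_0$.

We assume $1/(BN)\le x_{ij}(0)\le B/N$ for $j\ne i$, with a fixed $B$. Since $W$ is bounded above and below by positive constants, (5) then gives, for large $N$,

$$\frac1{CN}\le x_{ij}(t)\le\frac CN\qquad\text{for all }t\ge0. \tag{6}$$

Throughout, $H,\sigma,\tau_d,B$ are fixed, while $\hat K,\alpha,\tau,\omega_i$ may depend on $N$. The letter $C$ and the $O(\cdot)$ symbols denote constants that depend only on the fixed data and on numbers declared fixed in the theorem at hand.

By *random initial conditions* we mean the following. The phases are independent and uniform, and $x_{ij}(0)=g_{ij}/\sum_{l\ne i}g_{il}$. The $g_{ij}$ are independent of the phases and of each other, with a common density supported in a fixed compact subset of $(0,\infty)$. This density may depend on $N$, so the weights may be arbitrarily close to homogeneous.

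The right-hand side of (5) jumps when two phases meet. We call a solution *regular* if in every bounded time interval phases meet only finitely often, one pair at a time and with different velocities. Almost every initial condition has a unique solution, and it is regular (Appendix A). We consider only regular solutions.

To label the oscillators by their order, enumerate the points $\theta_j+2\pi\mathbb Z$ increasingly as $\phi_n(t)$, $n\in\mathbb Z$, with $\phi_n$ continuous and $\phi_{n+N}=\phi_n+2\pi$. Let $h=2\pi/N$, and let $\Pi$ subtract the mean from an $N$-periodic sequence. Define

$$\xi=\Pi(\phi_n-nh),\qquad \eta=\dot\xi,\qquad X=(\xi,\eta).$$

Subscripts $i,j$ refer to oscillators and subscripts $n$ to places in this order. For $1\le m\le N-1$ we write

$$u_{nm}=\phi_{n+m}-\phi_n=mh+\xi_{n+m}-\xi_n\in[0,2\pi],$$

and $x_{nm}$ is the weight from place $n+m$ onto place $n$. We use the norms $\|y\|_\infty=\max|y_n|$ and $\|y\|_2=(\frac1N\sum|y_n|^2)^{1/2}$, with $\|X\|=\|\xi\|+\|\eta\|$. The order parameter $r=|\frac1N\sum_je^{i\theta_j}|$ satisfies $r\le\|\xi\|_\infty$. The distance of the weights from a directed ring with profile $W$ is

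$$E=\max_n\sum_m\Big|x_{nm}-\frac{W(mh)}N\Big|.$$

When the oscillators at places $n$ and $n+1$ cross, $\xi$ is continuous and

$$\xi_{n+1}-\xi_n=-h,\qquad \eta_n>\eta_{n+1}\text{ just before},\qquad \eta_n\text{ and }\eta_{n+1}\text{ are exchanged}. \tag{7}$$

In particular, both norms of $\xi$ and of $\eta$ are continuous in time.

## III. Fast Plasticity

We first determine when a ring can be stable at all. Put

$$\Gamma=\langle WH'\rangle,\qquad S=\langle WH\rangle,\qquad \ell_k=\langle WH'(e^{iku}-1)\rangle,\qquad L_k=\langle W(e^{iku}-1)\rangle=\frac{ik\sigma}{1-ik\sigma}.$$

The $\ell_k$ are the eigenvalues of a large ring with frozen weights. We assume throughout that this frozen ring is stable:

$$\Gamma>0\qquad\text{and}\qquad p_k:=-\operatorname{Re}\ell_k>0\quad\text{for all }k\ne0. \tag{R}$$

Condition (R) holds for every $H$ with $H'(0)>0$ once $\sigma$ is small. Indeed $H'(u)\ge H'(0)-Cu$, and the bound $1-\cos ku\le\min(2,k^2u^2)$ gives $\langle Wu(1-\cos ku)\rangle\le C\sigma\min(1,k^2\sigma^2)$, with $C$ here independent of $\sigma$. Hence $\Gamma\ge H'(0)-C\sigma$ and $p_k\ge(H'(0)-C\sigma)k^2\sigma^2/(1+k^2\sigma^2)$.

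For $H=\sin$ one has $\Gamma=1/(1+\sigma^2)$ and

$$p_k=\frac1{1+\sigma^2}-\frac12\Big[\frac1{1+(k-1)^2\sigma^2}+\frac1{1+(k+1)^2\sigma^2}\Big],\qquad p_1=\frac{\sigma^2(1-2\sigma^2)}{(1+\sigma^2)(1+4\sigma^2)}.$$

So in this case (R) holds exactly when $\sigma<1/\sqrt2$.

For $\Phi$ smooth on $[0,2\pi]$ define

$$(\mathcal D[\Phi]y)_n=\frac1N\sum_{m=1}^{N-1}\Phi(mh)(y_{n+m}-y_n).$$

Its eigenvalue on $e^{iknh}$ is $\langle\Phi(e^{iku}-1)\rangle+O(N^{-1/2})$, uniformly for $0<|k|\le N/2$. This is because the Riemann sum for $\langle\Phi e^{iku}\rangle$ has error $O(|k|/N)$, while the sum and the integral are each $O(1/|k|)$ by summation and integration by parts. We call $\langle\Phi(e^{iku}-1)\rangle$ the symbol of $\mathcal D[\Phi]$. We need

$$\mathcal D_0=\mathcal D[H'],\qquad \mathcal D_1=\mathcal D[WH'],\qquad \mathcal D_2=\mathcal D[(W(H-S))'].$$

Since $W'=-W/\sigma$ and $H(0)=H(2\pi)=0$, integration by parts gives

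$$\langle WHe^{iku}\rangle=\sigma(1+L_k)\langle WH'e^{iku}\rangle.$$

It follows that $S=\sigma\Gamma$, and that the three symbols are $b_k:=\langle H'e^{iku}\rangle$, $\ell_k$ and $-q_k$, where $q_k:=\ell_kL_k$. The kernels of $\mathcal D_1$ and $\mathcal D_2$ both have mean $\Gamma$, so

$$(\mathcal D_jy)_n=-\Gamma y_n+O(\|y\|_2),\qquad j=1,2. \tag{8}$$

As we shall see, mode $k$ of the plastic ring has the characteristic equation

$$\lambda^2+(c-\ell_k)\lambda+cq_k=0. \tag{9}$$

As $|k|\to\infty$ we have $\ell_k=-\Gamma+O(1/k)$ and $q_k=\Gamma+O(1/k)$, so (9) tends to $(\lambda+c)(\lambda+\Gamma)=0$. The roots of any quadratic $\lambda^2+a\lambda+b$ satisfy

$$\operatorname{Re}\lambda_1\operatorname{Re}\lambda_2\,|\lambda_1+\bar\lambda_2|^2=(\operatorname{Re}a)^2\operatorname{Re}b+\operatorname{Re}a\operatorname{Im}a\operatorname{Im}b-(\operatorname{Im}b)^2 .$$

For (9), using $\operatorname{Re}L_k=-|L_k|^2$, this becomes

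$$\operatorname{Re}\lambda_1\operatorname{Re}\lambda_2\,|\lambda_1+\bar\lambda_2|^2=c\,\Delta_k(c),\qquad \Delta_k(c)=(\operatorname{Re}q_k)(c+p_k)(c+\operatorname{Re}q_k)+p_k(\operatorname{Im}q_k)^2. \tag{10}$$

The sum of the roots has negative real part. So both roots are stable if $\Delta_k>0$, and one is unstable if $\Delta_k<0$.

Now $\Delta_k(0)=p_k|q_k|^2>0$. If $\operatorname{Re}q_k\ge0$, then $\Delta_k$ is positive for all $c\ge0$. For each of the finitely many $k$ with $\operatorname{Re}q_k<0$, the quadratic $\Delta_k$ has exactly one positive root $c_k$. We define

$$T_c=\max\{1/c_k:\operatorname{Re}q_k<0\}, \tag{11}$$

with $T_c=0$ if there is no such $k$.

**Theorem 1.** *Assume (R) and fix $T<T_c$. There is $\rho>0$ such that, for $N\ge1/\rho$, every phase-locked state with distinct phases and $\|\xi\|_\infty\le\rho$ is linearly unstable.*

*Proof.* At such a state $Z_n=1+O(\rho)$, and (5) gives $E=O(\rho)$. Consider perturbations $(\tilde\xi,\tilde x)e^{\lambda t}$ modulo rotation, with $\lambda$ in a bounded subset of $\operatorname{Re}\lambda>0$. The linearization of (5) can be solved for the weights:

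$$\tilde x_{nm}=\frac{c}{(\lambda+c)N}\Big[W'(mh)(\tilde\xi_{n+m}-\tilde\xi_n)-W(mh)(\mathcal D[W']\tilde\xi)_n\Big].$$

This holds up to an error that is analytic in $\lambda$ and has absolute row sums $O(\rho)\|\tilde\xi\|_\infty$. Insert it in the linearization of (4), use $\mathcal D[W'(H-S)]=\mathcal D_2-\mathcal D_1$, and multiply by $\lambda+c$. The eigenvalue problem becomes

$$\big[\lambda^2+(c-\mathcal D_1)\lambda-c\mathcal D_2+O(\rho)\big]\tilde\xi=0$$

on sequences of mean zero, with the error measured in the operator norm of $\|\cdot\|_\infty$.

The roots of (9) accumulate only at $-c$ and $-\Gamma$. Since $T<T_c$, there is a circle in $\operatorname{Re}\lambda>0$ that encloses a root and meets none. On this circle and for large $N$, the matrix without the error term has an inverse that is bounded uniformly in $N$ in $\|\cdot\|_2$. By (8) the inverse is then also bounded in $\|\cdot\|_\infty$. For small $\rho$ the error term therefore does not change the number of zeros of the determinant inside the circle, and this number is positive. ∎

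## IV. Intermediate Plasticity

At time $t$ a fraction $s=e^{-ct}$ of the unstructured initial coupling is left. It amplifies the fluctuations of the phases until the learned part takes over. We will show that the amplification is at most about $e^{AT}$, where

$$A=\int_0^1g(s)\frac{ds}s,\qquad g(s)=\max\Big\{0,\ \sup_{k\ne0}\operatorname{Re}\big[sb_k+(1-s)\ell_k\big]\Big\}. \tag{12}$$

By (R), $g$ vanishes near $s=0$, so $A$ is finite. For Kuramoto coupling

$$g(s)=\max\{0,\ s/2-(1-s)p_1\},\qquad A=\frac12-p_1\ln\Big(1+\frac1{2p_1}\Big).$$

For example, $\sigma=1/2$ gives $A\approx0.38$ and $T_c\approx9.3$.

**Theorem 2 (spontaneous formation of a sequence).** *Assume (R), and fix $T_0>T_c$ and $\varepsilon\in(0,1)$. Suppose that*

$$T_0\le T\le\frac{\ln N}{2A+\varepsilon},\qquad (1-\varepsilon)\hat K\ge\frac{N^2}{2\pi\Gamma}(\omega_{\max}-\omega_{\min}). \tag{13}$$

*For random initial conditions the following hold with probability tending to one as $N\to\infty$.*

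1. *The order parameter satisfies $r(t)\le N^{-1/C}$ for all $t\ge0$.*
2. *The cyclic firing order changes only finitely often. Up to rotation, the solution converges exponentially to a linearly stable phase-locked state.*
3. *In this state any two phases differ by at least $\varepsilon\pi/N$, and $\|\xi\|_\infty+E\le(\ln N)^C/N$. Its frequency in the original units is $\bar\omega+(\sigma\Gamma+o(1))\hat K/N$.*

For identical frequencies, permutation symmetry shows that each of the $(N-1)!$ cyclic orders is equally likely. The coupling bound in (13) has the same $N^2$ scaling as the existence condition found in [9] for a nearest-neighbor ring. As there, the frequency grows linearly with $\hat K$ and exceeds every natural frequency.

Theorem 2 follows from a deterministic statement. Let $U$ be the matrix with all entries $1/N$, and put $x_{ii}=0$. We measure the initial disorder by

$$\delta=\max\Big\{N^{-1/2},\ \|\nu\|_\infty,\ \|\xi\|_\infty,\ \|x-U\|_{2\to2},\ \max_i\Big|\sum_jx_{ij}H(u_{ij})-\langle H\rangle\Big|,\ \max_i\Big|\sum_jx_{ij}H'(u_{ij})\Big|\Big\},$$

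evaluated at $t=0$. Then $\|X(0)\|_\infty\le C\delta$. We also write $\nu_*=\|\nu\|_\infty+1/N$.

**Theorem 3.** *Assume (R), and fix $T_0>T_c$ and $\varepsilon\in(0,1)$. There is $\delta_0>0$ such that the following hold whenever $T\ge T_0$ and $\delta\le\delta_0e^{-(A+\varepsilon)T}$.*

*(a) For all $t\ge0$ one has $\|X(t)\|_\infty\le C\delta e^{(A+\varepsilon)T}$, and*

$$\limsup_{t\to\infty}\big(\|X\|_\infty+E\big)\le C(1+T)^C\nu_* .$$

*(b) If in addition $\nu_{\max}-\nu_{\min}\le(1-\varepsilon)\Gamma h$, there are only finitely many crossings. Up to rotation, the solution converges exponentially to a linearly stable phase-locked state in which any two phases differ by at least $\varepsilon h/2$.*

For fixed $T$, part (a) allows a small spread of the $\nu_i$ that does not shrink with $N$. An approximate ring then still forms and persists, although we make no claim that the order freezes.

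*Proof of Theorem 2 from Theorem 3.* The second condition in (13) is the hypothesis of (b). By Appendix B, $\delta\le C\sqrt{\ln N/N}$ with probability tending to one. The first condition in (13) then gives $\delta e^{(A+\varepsilon/4)T}\le N^{-1/C}$. We apply (a) with $\varepsilon/4$ in place of $\varepsilon$. The proof of (b) uses only the conclusion of (a) and that $N$ exceeds a polynomial in $T$, so (b) holds with the original $\varepsilon$. The frequency follows from (4) and $S=\sigma\Gamma$. ∎

In the rest of this section $T\ge T_0$, so $c\le C$. The letter $G\ge1$ denotes quantities of the form $C(1+T)^C$, which may change from line to line. Since $\delta\ge N^{-1/2}$, a small $\delta_0$ ensures that $N$ and $1/\delta$ exceed any given $G$.

### A. Equations for the Ordered Phases

Differentiating (4) and using (5) gives, between crossings,

$$\dot\xi=\eta,\qquad \dot\eta=\Pi\Big[\Lambda\eta+c(M-\bar vZ)-cZ(\eta-\nu)-\frac{c\mu}NR\Big]. \tag{14}$$

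Products of sequences are taken place by place, $\bar v=O(1)$ is the mean velocity, and

$$(\Lambda\eta)_n=\sum_mx_{nm}H'(u_{nm})(\eta_{n+m}-\eta_n),$$

$$M_n=\frac1N\sum_m(WH)(u_{nm}),\qquad R_n=\sum_mx_{nm}H(u_{nm})\big(Q(u_{nm})-\bar Q_n\big).$$

The arguments $u_{nm}$ never leave $[0,2\pi]$, where $W$ and $Q$ are smooth. Thus $M$ and $Z$ are smooth functions of $\xi$. They differ from their values at $\xi=0$, which do not depend on $n$, by $O(|\xi_n|+\|\xi\|_2)$. In particular $Z_n=1+O(\|\xi\|_\infty+1/N)$. The jump of the plasticity rule now enters (14) only through the collision rule (7).

**Lemma 1.** *For $0\le t_*\le t$ put $s=e^{-c(t-t_*)}$ and*

$$\varrho=\frac1N+\sup_{[t_*,t]}\|\xi\|_\infty+\int_{t_*}^te^{-c(t-t')}\|\eta(t')\|_\infty\,dt'.$$

*Then*

$$x_{ij}(t)=s\,x_{ij}(t_*)+(1-s)\frac{W(u_{ij}(t))}N+e_{ij},\qquad \sum_j|e_{ij}|\le C\varrho. \tag{15}$$

*If $t_*=0$ and $\varrho\le1$, then*

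$$\|\Lambda-s\mathcal D_0-(1-s)\mathcal D_1\|_{2\to2}\le C(\delta+\sqrt\varrho). \tag{16}$$

*Proof.* On $[t_*,t]$, equation (5) reads $\dot x_{ij}=-cx_{ij}+cW(u_{ij})/N+cx_{ij}O(\varrho)$. Apply variation of constants. The last term contributes $O(\varrho)$ to each row sum.

It remains to replace $W(u_{ij}(t'))$ by $W(u_{ij}(t))$ under the integral. Let $D(t')=\int_{t'}^t\|\eta\|_\infty$. Between $t'$ and $t$ each phase difference moves by at most $2D(t')$. For given $i$, at most $CN(D(t')+\varrho)$ indices $j$ have $u_{ij}(t)$ within $2D(t')$ of the jump. Hence

$$\frac1N\sum_j|W(u_{ij}(t'))-W(u_{ij}(t))|\le C(D(t')+\varrho).$$

By Fubini's theorem $c\int_{t_*}^te^{-c(t-t')}D(t')\,dt'\le\varrho$, which proves (15).

For (16), insert the three terms of (15) in $\Lambda$.

* By (6), $e_{ij}=O(1/N)$, so $\sum_{ij}e_{ij}^2\le C\varrho$. This term contributes $O(\sqrt\varrho)$ off the diagonal and $O(\varrho)$ on it.
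* The learned term gives $(1-s)\mathcal D_1+O(\varrho)$, on replacing $u_{nm}$ by $mh$.
* In the off-diagonal part of the initial term, expand $H'(u_{ij})=\sum_kb_ke^{-ik\theta_i}e^{ik\theta_j}$. This shows that replacing $x(0)$ by $U$ costs at most $\delta\sum|b_k|+C/N$. Replacing $u_{nm}$ by $mh$ then costs $O(\varrho)$.
* The diagonal part of the initial term is $-s\sum_jx_{ij}(0)H'(u_{ij}(t))=O(\delta+sD(0))=O(\delta+\varrho)$. The diagonal of $\mathcal D_0$ is $O(1/N)$. ∎

We use two measures of the size of $X$, both continuous at crossings:

$$Y_2=(\|\eta\|_2^2+c\|\xi\|_2^2)^{1/2},\qquad Y_\infty=\|\eta\|_\infty+\sqrt c\,\|\xi\|_\infty .$$

By (14),

$$\|\dot\eta-\Pi\Lambda\eta\|_2\le C(\sqrt c\,Y_2+\nu_*),\qquad \|\dot\eta-\Pi\Lambda\eta\|_\infty\le C(\sqrt c\,Y_\infty+\nu_*). \tag{17}$$

Take $t_*=0$, suppose $\varrho\le1$, and put $\zeta=\delta+\sqrt\varrho+\sqrt c$. By (16) and (12), the quadratic form of $\Lambda$ at $\eta$ is at most $(g(s)+C\zeta)\|\eta\|_2^2$. The diagonal entries of $\Lambda$ are at most $C\zeta$, because $\Gamma>0$. Its off-diagonal part, and the mean of $\Lambda\eta$, contribute $O(\|\eta\|_2)$ at each place by (6). Therefore

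$$\dot Y_2\le\big(g(e^{-ct})+C\zeta\big)Y_2+C\nu_*,\qquad \dot Y_\infty\le C\zeta Y_\infty+CY_2+C\nu_*. \tag{18}$$

Here and below, derivatives of norms are upper right derivatives.

### B. A Lyapunov Norm

Once the ring has been learned, (14) is a perturbation of the linear system

$$\dot\xi=\eta,\qquad \dot\eta=(\mathcal D_1-c)\eta+c\mathcal D_2\xi+F \tag{19}$$

on sequences of mean zero. By (8) it contains the force $-c\Gamma\xi_n$, which is $-c\Gamma(\phi_n-nh)$ up to a common term. The place $n$ counts the oscillators behind $\phi_n$. This is the force on a charged sheet in a neutralizing background [17].

**Lemma 2.** *For $N\ge G$ there is a norm $\mathcal N$ on pairs of sequences of mean zero with these properties:*

1. *$\|X\|_\infty/G\le\mathcal N(X)\le G\|X\|_\infty$.*
2. *Along (19), $\dot{\mathcal N}\le-\mathcal N/G+G\|F\|_\infty$.*
3. *A collision (7) does not increase $\mathcal N$ if $\|X\|_\infty\le1/G$.*

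*Proof.* The norm has a quadratic part and a maximum part. The quadratic part contains a cross term between positions and velocities, as is usual in hypocoercivity [19]. The sign of that term will control the collisions.

*The quadratic part.* Let

$$J_k=\begin{pmatrix}0&1\\-cq_k&\ell_k-c\end{pmatrix},\qquad J_\infty=\begin{pmatrix}0&1\\-c\Gamma&-\Gamma-c\end{pmatrix}.$$

The numbers $\Delta_k(c)$ are bounded below by a positive constant for $k\ne0$ and $0\le c\le1/T_0$, since they are positive and tend uniformly to $\Gamma(c+\Gamma)^2$. The roots of (9) are bounded, so by (10) their real parts are at most $-c/C$. Triangularizing $J_k$ gives $\|e^{tJ_k}\|\le(1+Ct)e^{-ct/C}$, also for $k=\infty$. Hence the matrices

$$P_k=\int_0^\infty e^{tJ_k^*}e^{tJ_k}dt$$

satisfy $1/C\le P_k\le G$ and $J_k^*P_k+P_kJ_k=-I$. The upper left entry of this equation for $k=\infty$ gives

$$(P_\infty)_{12}=\frac1{2c\Gamma}>0. \tag{20}$$

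Since $J_k-J_\infty=O(1/k)$, there is $k_0\le G$ such that $J_k^*P_\infty+P_\infty J_k\le-I/2$ for $|k|>k_0$. Replace $P_k$ by $P_\infty$ for these $k$. With $\hat X_k=\frac1N\sum_nX_ne^{-iknh}$ put

$$V(X)=\sum_{-N/2<k\le N/2,\ k\ne0}\hat X_k^*P_k\hat X_k .$$

Mode $k$ of (19) has the matrix $J_k+O(N^{-1/2})$. So for $N\ge G$,

$$\frac d{dt}\sqrt V\le-\frac{\sqrt V}G+G\|F\|_\infty. \tag{21}$$

Consider a collision, with $d=\eta_n-\eta_{n+1}>0$ just before it. Split $V$ into the form that uses $P_\infty$ for every mode and a remainder that involves only $|k|\le k_0$. In the first form only the cross term changes. By (7) and (20) it changes by

$$2(P_\infty)_{12}\frac dN(\xi_{n+1}-\xi_n)=-\frac{dh}{c\Gamma N}.$$

Each $\hat X_k$ changes by at most $|k|dh/N$, so the remainder changes by at most $G\|X\|_\infty dh/N$. Hence $V$ decreases if $\|X\|_\infty\le1/G$, for a suitable $G$.

*The maximum part.* Let $w=\eta+\Gamma\xi$. By (8),

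$$\dot\xi_n=-\Gamma\xi_n+w_n,\qquad \dot w_n=-cw_n+F_n+O(\|X\|_2).$$

Thus $V_\infty=\|w\|_\infty+\frac c2\|\xi\|_\infty$ satisfies

$$\dot V_\infty\le-V_\infty/G+C\sqrt V+\|F\|_\infty. \tag{22}$$

A collision turns the pair $(w_n,\ w_n-d-\Gamma h)$ into $(w_n-d,\ w_n-\Gamma h)$. Both new values lie between the old ones, so $V_\infty$ does not increase.

By (21) and (22), $\mathcal N=\sqrt V+V_\infty/G$ has all three properties if this last $G$ is large enough. ∎

### C. Formation of the Ring

We now prove Theorem 3(a). First we estimate the term $F$ that turns (14) into (19). Suppose that $\|X\|_\infty+E+1/N\le\rho_1\le1$ at some time. Then $\bar v=S+O(\rho_1)$ and $Z=1+O(\rho_1)$. In the maximum norm we have

$$(\Lambda-\mathcal D_1)\eta=O(\rho_1\|\eta\|_\infty),\qquad \Pi(M-SZ)=\mathcal D_2\xi+O(\|\xi\|_\infty^2),$$

$$\Pi Z=O(\|\xi\|_\infty),\qquad \Pi R=O(\rho_1).$$

Consequently (19) holds with

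$$F=c\nu+O\big(\rho_1(\|X\|_\infty+\nu_*)\big). \tag{23}$$

Let $\rho=1/G_1$, where $G_1\ge(2+T)^2$ is a quantity of type $G$ chosen below. Consider the maximal time interval, starting at $0$, on which $\|X\|_\infty\le\rho$. For small $\delta_0$ it is nonempty and $\delta\le\rho$. On it, Lemma 1 with $t_*=0$ has $\varrho\le(2+T)\rho\le\min(1,c)$, so $\zeta\le3\sqrt c$. Put $t_0=T\ln G_1$.

*Early times.* For $t\le t_0$ we integrate (18), using $\int_0^\infty g(e^{-ct})dt=AT$. This gives

$$\|X(t)\|_\infty\le C\delta(1+T)^{1/2}(1+t_0)^2\exp\big(AT+C\sqrt T\ln G_1\big)\le C'\delta e^{(A+\varepsilon/2)T}, \tag{24}$$

where $C'$ depends also on the constants in $G_1$.

*Late times.* For $t\ge t_0$ we have $s\le\rho$. By (15), estimate (23) holds with $\rho_1=C(1+T)\rho$. Choose $G_1$ so large that $\rho_1\le1$, that Lemma 2(3) applies, and that the term $\rho_1\|X\|_\infty$ in (23) uses up at most half of the decay in Lemma 2(2). This choice does not involve $C'$. Then $\dot{\mathcal N}\le-\mathcal N/G+G\nu_*$ between crossings, and $\mathcal N$ does not increase at crossings. Hence

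$$\|X(t)\|_\infty\le G\big(e^{-(t-t_0)/G}\|X(t_0)\|_\infty+\nu_*\big). \tag{25}$$

Together, (24) and (25) bound $\|X\|_\infty$ on the whole interval by

$$G\delta e^{(A+\varepsilon/2)T}\le G\delta_0e^{-\varepsilon T/2}.$$

For small $\delta_0$ this is below $\rho/2$, for all $T\ge T_0$. The interval is therefore $[0,\infty)$, and the first bound in (a) holds. Equation (25) gives $\limsup\|X\|_\infty\le G\nu_*$. Then (15) with a large $t_*$ gives $\limsup E\le G\nu_*$. ∎

### D. Freezing of the Firing Order

We now prove Theorem 3(b). Here $\nu_*\le C/N$. By (a) and (23) there is a time $t_1$ after which

$$\|X\|_\infty+E\le G/N,\qquad F=c\nu+O(G/N^2). \tag{26}$$

*Crossings stop.* For $t\ge t_1$, equation (19) reads

$$\dot\eta_n=-(\Gamma+c)\eta_n-c\Gamma\xi_n+c\nu_n+I_n+O(G/N^2),$$

where $I_n$ collects the off-diagonal parts of $\mathcal D_1\eta+c\mathcal D_2\xi$. The kernels have bounded variation on the circle, so $|I_{n+1}-I_n|\le C\|X\|_\infty/N\le G/N^2$.

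Follow two oscillators $i\ne j$, with lifts of their phases to $\mathbb R$. Put $d=\theta_j-\theta_i$ and $z=\dot d+\Gamma d$. Both are continuous in time. While $d>0$, the places of the two lifts differ by some $l\ge1$, and the corresponding values of $\xi$ differ by $d-lh$. Subtracting the two equations gives

$$\dot z+cz=c\Gamma hl+c(\nu_j-\nu_i)+O(lG/N^2)\ \ge\ \tfrac12\varepsilon c\Gamma h, \tag{27}$$

provided $N\ge G$.

Suppose that $d\ge0$ and $z>0$ at some time $t\ge t_1$. By (27), $z$ stays positive as long as $d$ does, and $\frac d{dt}(e^{\Gamma t}d)=e^{\Gamma t}z$. So both are positive at all later times. This has two consequences.

* Two lifts that are at least $\pi$ apart at time $t_1$ have $z>0$ by (26), and never meet.
* Two lifts that cross after $t_1$ can be labeled so that $z=\dot d>0$ at the crossing, and never meet again.

Up to a common shift by $2\pi$, only finitely many pairs of lifts are less than $\pi$ apart at $t_1$. So there is a last crossing. After it, (27) gives $\liminf z\ge\varepsilon\Gamma h/2$, and hence $\liminf d\ge\varepsilon h/2$, for every pair with $d>0$.

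*Convergence.* After the last crossing the solution obeys a smooth autonomous system. Take any solution of its variational equation and mark all variations by tildes. Put $\tilde X=(\tilde\xi,\tilde\eta)$ and $\tilde E=\max_n\sum_m|\tilde x_{nm}|$. Varying (5) gives

$$\frac d{dt}\tilde E\le-\frac c2\tilde E+C\|\tilde\xi\|_\infty. \tag{28}$$

Varying (14) gives

$$\frac d{dt}\tilde\eta=\Pi\Big[\Lambda\tilde\eta+c(\tilde M-\bar v\tilde Z)-cZ\tilde\eta\Big]+\Pi\Big[\tilde\Lambda\eta-c\tilde{\bar v}Z-c\tilde Z(\eta-\nu)-\frac{c\mu}N\tilde R\Big].$$

By (26), the first bracket is $(\mathcal D_1-c)\tilde\eta+c\mathcal D_2\tilde\xi+O(G\|\tilde X\|_\infty/N)$. In the second bracket every variation is $O(\|\tilde\xi\|_\infty+\tilde E)$. Each is multiplied by one of $\eta$, $\Pi Z$, $\eta-\nu$ and $1/N$, all of which are $O(G/N)$. So $\tilde X$ solves (19) with

$$\|F\|_\infty\le\frac GN\big(\|\tilde X\|_\infty+\tilde E\big).$$

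By Lemma 2(2) and (28), $\mathcal N(\tilde X)+\tilde E/G$ decays exponentially, if first this $G$ and then $N$ are large enough.

The time derivative of the solution itself solves the variational equation. Hence $\eta$ and $\dot x$ decay exponentially, and $(\xi,x)$ converges. The limit has distinct phases and is therefore a phase-locked state. It satisfies (26), so the same estimate shows that it is linearly stable up to rotation. ∎

## V. Slow Plasticity

For Kuramoto coupling the amplification $e^{AT}$ is attained to leading exponential order. Once it exceeds $\sqrt N$, the initial fluctuation of the order parameter becomes macroscopic.

**Theorem 4.** *Let $H=\sin$, $\sigma<1/\sqrt2$ and $\hat K\ge N^2(\omega_{\max}-\omega_{\min})/(2\pi\Gamma)$, and take random initial conditions. For every $\varepsilon\in(0,1)$ there are $r_0>0$ and $C_1$ such that, for all large $N$, the following hold with probability at least $1-\varepsilon$.*

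*(a) If $T\ge(1+\varepsilon)(\ln N)/2A$, then $\sup_tr(t)\ge r_0$.*

*(b) If $T\ge C_1\ln N$, then $r(t)\ge1-\varepsilon$ for all sufficiently large $t$.*

Together with Theorem 2(1), part (a) shows that $(\ln N)/2A$ is the sharp threshold for the appearance of macroscopic coherence.

*Proof of (a).* We follow the first mode of the velocities,

$$a=\frac1N\sum_n\eta_ne^{-i(nh+\xi_n)},$$

which is continuous at crossings. By Appendix B there is $y_0\in(0,1/2)$ such that, with probability at least $1-\varepsilon$,

$$\delta\le C\sqrt{\ln N/N},\qquad |a(0)|\ge y_0\max\{Y_2(0),N^{-1/2}\}. \tag{29}$$

We work on this event. Choose $s_1\in(0,1)$ with

$$g_0:=g(s_1)>0,\qquad (1+\varepsilon)\int_{s_1}^1g(s)\frac{ds}s>A,$$

and put $t_1=T\ln(1/s_1)$. Let $\rho>0$ be small, depending on $y_0,s_1,\varepsilon$ but not on $N$. The constants $C$ below do not depend on $\rho$. Let $t_2$ be the first time at which

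$$\sup_{[0,t]}\|\eta\|_\infty+\int_0^t\|\eta\|_\infty=\rho. \tag{30}$$

For large $N$ and $t\le t_2$ we have $\|\xi\|_\infty\le2\rho$, $\varrho\le4\rho$ and $\zeta\le C\sqrt\rho$.

For $t\le t_1$ the symbol of $s\mathcal D_0+(1-s)\mathcal D_1$ has real part $g(s)\ge g_0$ at $k=\pm1$, and nonpositive real part at all other $k$. Also $|a-\hat\eta_1|\le2\rho\|\eta\|_2$. For $t\le\min(t_1,t_2)$, (16) and (17) therefore give

$$\dot a=\big[\tfrac s2+(1-s)\ell_1\big]a+O(\sqrt\rho\,Y_2+1/N),\qquad Y_2\dot Y_2\le2g|a|^2+C(\sqrt\rho\,Y_2+1/N)Y_2 .$$

Put $y=|a|/Y_2\le1$. As long as $y\ge y_0$ and $|a|\ge|a(0)|$, the terms $1/N$ are negligible by (29), and

$$\frac d{dt}\ln|a|\ge g-\frac{C\sqrt\rho}{y_0},\qquad \frac d{dt}\ln y\ge g\,(1-2y^2)-\frac{C\sqrt\rho}{y_0}.$$

For small $\rho$ the first rate is at least $g_0/2$, and the second is positive at $y=y_0$. So both conditions persist up to $\min(t_1,t_2)$.

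If $t_2>t_1$, we would have

$$\ln|a(t_1)|\ge\ln\frac{y_0}{\sqrt N}+T\Big[\int_{s_1}^1g(s)\frac{ds}s-\frac{C\sqrt\rho}{y_0}\ln\frac1{s_1}\Big].$$

For small $\rho$ this tends to infinity with $N$, which contradicts $|a|\le\rho$. Hence $t_2\le t_1$. The growth rate $g_0/2$ then also gives $t_2\le(2/g_0)\ln N$.

Next we show that $|a(t_2)|$ is not small. For $t'\le t\le t_2$ we have $Y_2(t')\le e^{-g_0(t-t')/2}|a(t)|/y_0$. For small $\rho$ the second inequality in (18) thus yields

$$Y_\infty(t)\le N^{-1/4}+\frac{C|a(t)|}{y_0g_0}.$$

Inserting this in (30) gives $|a(t_2)|\ge a_0$, with $a_0>0$ independent of $N$ and $T$.

Finally, the quantity $\frac1N\sum_ne^{-i(nh+\xi_n)}$ has modulus $r$ and time derivative $-ia$. Since $|\dot a|\le C$ and $a(0)=o(1)$, there is an interval of length $a_0/2C$ ending at $t_2$ on which $|a-a(t_2)|\le a_0/2$. Over this interval the quantity changes by at least $a_0^2/4C$. At one of its endpoints, say $t_3$, we therefore have $r(t_3)\ge r_0:=a_0^2/8C$. ∎

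*Proof of (b).* Take $C_1\ge(1+\varepsilon)/2A$. We have found a time $t_3\le(2/g_0)\ln N$ with $r(t_3)\ge r_0$ and $\|\xi(t_3)\|_\infty\le2\rho$. From these phases start the ordinary Kuramoto model,

$$\dot\vartheta_i=\operatorname{Im}(ze^{-i\vartheta_i}),\qquad z=\frac1N\sum_je^{i\vartheta_j}.$$

It is the gradient flow of $N|z|^2/2$, so $|z|\ge r_0$ at all later times.

For any continuous $z(t)$, the flow of $\dot\vartheta=\operatorname{Im}(ze^{-i\vartheta})$ acts on the unit circle by Möbius transformations $w\mapsto e^{i\chi}(w-b)/(1-\bar bw)$ with $|b|<1$ [20]. Consider this map after a further time $t_4$. The logarithm of its angular derivative, averaged over the $N$ starting phases, equals $-\int|z|^2dt\le-r_0^2t_4$. That derivative is $(1-|b|^2)/|w-b|^2$, which is everywhere at least $(1-|b|)/2$. Hence $1-|b|\le2e^{-r_0^2t_4}$.

We can therefore fix $t_4$, independently of $N$, so that the map sends the complement of an arc of length $\rho$ into an arc of length $\rho$. Because $\|\xi(t_3)\|_\infty\le2\rho$, the excluded arc contains at most $\rho N$ oscillators.

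By (5), $\sum_j|x_{ij}(t)-x_{ij}(0)|\le Cct$. Up to time $t_3+t_4$ the right-hand side of (4) thus differs from the Kuramoto field by at most $2\delta+C/(g_0C_1)$ in $\|\cdot\|_2$. The Kuramoto field has Lipschitz constant 2 in this norm. For large $C_1$, Gronwall's inequality gives $\|\theta-\vartheta\|_2\le\rho^{3/2}$ at time $t_3+t_4$. At that time a set of at least $(1-2\rho)N$ oscillators lies in an arc of length $3\rho$.

Let $d(t)$ be the diameter of this set. We compare the velocities of its first and last members. By (6), which holds however the weights continue to adapt,

$$\dot d\le-d/C+C\rho\qquad\text{while }d\le\pi/2.$$

Hence $d\le C\rho$ and $r\ge1-C\rho$ at all later times. It remains to choose $\rho\le\varepsilon/C$. ∎

## VI. Conclusion

Picallo and Riecke found that STDP with conserved input weight supports both near-synchronized states and sequential firing. For large, strongly coupled networks that satisfy (R) we have shown that sequential firing is the typical outcome in an explicit range of learning times. The range grows logarithmically with the size of the network. Its lower end is an instability of the ring against its own plasticity. For Kuramoto coupling its upper end is the point at which the unstructured initial coupling amplifies fluctuations of size $N^{-1/2}$ to order one before it is unlearned.

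Two features of the rule play different roles. Its causal asymmetry builds the ring and keeps the phases spread over the circle. Its jump at coincident firing, combined with weight conservation, orders the network on the scale of single oscillators. An oscillator that falls just behind another one shifts weight to an input that hardly pulls it forward. It is driven less and falls further behind. This is the term $c\Gamma hl$ in (27), and the order freezes when it exceeds the frequency differences. Since (R) holds for every $H$ in our class with $H'(0)>0$ and a narrow enough window, the result supports the expectation in [9] that sequential firing does not depend on the details of the oscillators.

The theorems have the following limits.

* They are asymptotic in $N$ at fixed window width. Each oscillator in the ring receives input from a fixed fraction of the network. The simulations in [9] use about twenty oscillators and windows comparable to the phase spacing, and that regime is not covered.
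* We have not treated the second jump that is created by cutting off the windows at half a period, nor the slow ramps of $\hat K$ used in [9].
* Between $(\ln N)/2A$ and $C_1\ln N$ we prove that coherence appears, but not what the network does afterwards.
* Below $T_c$ we exclude stable locked states close to equal spacing, but not other forms of sequential activity.

## Appendix A: Almost Every Solution Is Regular

The argument is of the kind used to show that a flow avoids a thin set [21]. Fix $N\ge3$ and all parameters. In this appendix constants may depend on them. The state space, a torus times a product of simplices, is compact and forward invariant. The velocities $v_i$ are continuous on it.

Let $\Sigma$ be the compact set of states in which either some pair has $\theta_i=\theta_j$ and $v_i=v_j$, or two different pairs of phases coincide. Away from $\Sigma$ the hypersurfaces $\theta_i=\theta_j$ are crossed transversally, so solutions are locally unique in both time directions. By Rolle's theorem, crossings can accumulate only at a point of $\Sigma$. It therefore suffices to show that almost no solution reaches $\Sigma$.

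On the hypersurface $\theta_i=\theta_j$, the difference $v_i-v_j$ is an affine function of row $i$ of $x$. Because $H(u_{ij})=0$, it is constant on the simplex only if $H(u_{il})=0$ for all $l$. This happens on a null set of phases. Hence $\Sigma$ has measure zero within each of the hypersurfaces, and its $y$-neighborhood has volume $o(y)$ as $y\to0$.

Between crossings the vector field and its divergence are bounded. A crossing does not change volume, because the normal component $v_i-v_j$ of the field is continuous. So until $\Sigma$ is reached, the time-$t$ map is injective with Jacobian at least $e^{-Ct}$.

A solution that first reaches $\Sigma$ by time $t$ is within distance $Cy$ of $\Sigma$ at an earlier time of the grid $y\mathbb Z$. The initial conditions of such solutions thus have measure at most $e^{Ct}(t/y+1)\,o(y)$, which tends to zero with $y$. Our random initial conditions have a density, so their solutions are regular almost surely.

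## Appendix B: Estimates for Random Initial Conditions

In Theorems 2 and 4 we have $\|\nu\|_\infty\le C/N$. Put $\delta_N=\sqrt{\ln N/N}$ and $\bar g=\mathbb E g_{ij}$. We first show that $\delta\le C\delta_N$ with probability tending to one.

The empirical distribution function of the phases deviates from the uniform one by more than $y$ with probability at most $2e^{-2Ny^2}$ [22]. So $\sqrt N\|\xi(0)\|_\infty$ is bounded in probability.

Given $\theta_i$, each of the sums $\sum_jg_{ij}$, $\sum_jg_{ij}H(u_{ij})$ and $\sum_jg_{ij}H'(u_{ij})$ has independent bounded terms. By Hoeffding's inequality and a union bound over $i$, with probability tending to one they are within $CN\delta_N$ of $N\bar g$, $N\bar g\langle H\rangle$ and $0$, respectively. This bounds the last two entries in the definition of $\delta$.

An $N\times N$ matrix with independent, centered, uniformly bounded entries has norm at most $C\sqrt N$ with probability at least $1-2e^{-N}$ [23]. Applied to $g_{ij}-\bar g$ and combined with the bound on the row sums, this gives $\|x(0)-U\|_{2\to2}\le C\delta_N$.

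It remains to prove the second bound in (29), for $H=\sin$. Let $z_k=\frac1N\sum_je^{ik\theta_j(0)}$. At $t=0$,

$$v_i=\nu_i+\frac N{N-1}\operatorname{Im}(z_1e^{-i\theta_i})+\beta_i,\qquad \beta_i=\sum_{j\ne i}\Big(x_{ij}-\frac1{N-1}\Big)\sin u_{ij}.$$

The weights in a row are exchangeable, are $O(1/N)$, and sum to one. Their variances are therefore $O(N^{-2})$ and their covariances $O(N^{-3})$. So, given the phases, the $\beta_i$ are independent and centered, with variance $O(1/N)$. Also $z_1$ and $z_2$ are $O(N^{-1/2})$ in probability.

It follows that $\sqrt N\,Y_2(0)$ is bounded in probability, and that

$$|a(0)|=\Big|\frac1N\sum_i(v_i-\bar v)e^{-i\theta_i}\Big|=\frac{|z_1|}2+o(N^{-1/2})$$

in probability. By the central limit theorem, $\sqrt Nz_1$ converges in law to a nondegenerate complex Gaussian variable. Hence (29) holds with probability at least $1-\varepsilon$ if $y_0$ is small and $N$ is large.
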